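\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Mark}{\mathrm{Mark}}
\newcommand{\Full}{\mathrm{Full}}
\newcommand{\At}{\mathrm{At}}

\title{Deciding Type Safety of Logic Programs: Well-Moded Types without Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Type Safety of Logic Programs}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Typed SLD-resolution reports a type error at run-time by returning the value \emph{wrong}. We ask when such errors can be predicted exactly. Call a program and query \emph{safe} if no derivation reaches \emph{wrong}, even when derivations are continued past ordinary failure. We prove that safety is decidable under three hypotheses: every predicate has a finite complete unfolding, the flow of types is well-moded, and no clause takes apart a type constructor of arity two or more beyond what the predicate declarations prescribe. Types may be built from constructors of any arity, nested without bound, duplicated and compared. Dropping any one hypothesis makes the problem undecidable. The proof interprets types in the division ring of fractions of the Weyl algebra. It also shows that Herbrand equalities are decidable for recursive programs with nondeterministic branching, with no restriction on arities, assignments or global variables.
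\end{abstract}

\section{Introduction}

Type systems for logic programming usually work by approximation. Prescriptive systems guarantee that programs cannot go wrong \cite{Milner,MO}, but reject some programs that never misuse a value. Descriptive systems over-approximate the set of answers \cite{FSVY}. Barbosa, Florido and Santos Costa \cite{TSLD} gave ``going wrong'' an operational meaning that needs no predicate declarations. In their \emph{Typed SLD-resolution} (TSLD), unification returns a unifier, \emph{false}, or \emph{wrong}, the last when the two terms cannot have the same type. The mechanism has since been extended to polymorphic lists and implemented \cite{RTU,Maude}.

With this definition one can ask for an exact checker, which rejects a program only if some derivation goes wrong. As is usual in type checking, we do not let a failure on values excuse a type error. Even so, the types that occur at run-time may be unbounded and may depend on the derivation.

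\begin{example}\label{ex:walk}
Let \texttt{leaf} and \texttt{node} build terms of a base type $tree$, and let \texttt{pair} have type $\alpha\times\beta\to pair(\alpha,\beta)$. Consider:
\begin{verbatim}
walk(leaf,A,B,A,B).
walk(node(L,R),A0,B0,A2,B2) :- walk(L,pair(A0,A0),B0,A1,B1),
                               walk(R,A1,pair(B1,B1),A2,B2).
eq(X,X).
?- walk(T,1,2,A,B), eq(A,B).
\end{verbatim}
One accumulator is doubled in preorder and the other in inorder, so their types drift arbitrarily far apart. At the end they agree, and \texttt{eq(A,B)} is \emph{false} but never \emph{wrong}. The Mycroft--O'Keefe system \cite{MO} accepts no declaration for \texttt{walk}.
\end{example}

Our main result, Theorem~\ref{thm:main}, decides safety for programs that are \emph{productive}, \emph{well-moded} and \emph{projection-free}. These are syntactic conditions on the call structure and on the types of the clauses. For safe programs in this class we also compute the most precise type scheme covering all complete derivations of the query (Theorem~\ref{thm:infer}). None of the three conditions can be dropped (Theorem~\ref{thm:undec}).

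Safety is the property that Deransart and Smaus call \emph{type unifiability} \cite{DS}. They gave a sufficient condition for it and conjectured that it is undecidable. Theorem~\ref{thm:undec} shows this already for well-moded types. Reps \cite{Reps} used pairs and projections in a related way to prove undecidability of data-dependence analysis.

The decidable side contains a problem from program analysis: whether an equality between uninterpreted terms, or \emph{Herbrand equality}, holds at a given point of a recursive program. Complete methods were known for Herbrand constants and for side-effect-free functions \cite{MSS}, for unary symbols \cite{GT}, and for assignments with at most one variable on the right-hand side \cite{SPS}; see also \cite{GoT}. As far as we know, the general case was open. Corollary~\ref{cor:herbrand} decides it.

Several ingredients of the proof are known. Function symbols were read as non-commuting linear maps by Gulwani and Necula \cite{GN}. Harju and Karhum\"aki \cite{HK} used division rings to decide equivalence of multitape automata. Searching in parallel for a counterexample and for a finitely generated invariant is the method of Seidl, Maneth and Kemper \cite{SMK}, which rests on Hilbert's basis theorem. That theorem fails in the free algebra, where our coefficients live. The new step is to move to a ring in which enough of it holds. Makar-Limanov \cite{ML} showed that the Weyl division ring contains a free algebra, and finitely generated bimodules over this ring are Noetherian (cf.\ \cite{RSW}). We show that two-sided linear equations over it form a complete class of invariants.

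Section 2 fixes notation. Section 3 defines safety and the three conditions. Section 4 develops the algebra, and Section 5 applies it to programs. Section 6 lists what remains open. All proofs are in the appendix.

\section{Preliminary Concepts}

\subsection{Types and Terms}

Types are finite terms built from type variables and \emph{constructors} of fixed arities. Constructors of arity zero are \emph{base types}, and include $int$ and $atom$. Every function symbol has a type scheme $\tau_1\times\dots\times\tau_n\to\tau$.

In the \emph{free discipline} of \cite{TSLD}, constants have base types, and each other function symbol $f$ has type $\alpha_1\times\dots\times\alpha_n\to f(\alpha_1,\dots,\alpha_n)$. We also allow other schemes, such as $[\,]:list(\alpha)$ and $[\,\cdot\,|\,\cdot\,]:\alpha\times list(\alpha)\to list(\alpha)$.

\subsection{Programs and Queries}

Programs are finite sets of definite clauses. A query $Q$ is treated as a clause $go\leftarrow Q$, where $go$ is a new predicate without arguments.

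A predicate may have a declaration $p(\tau_1,\dots,\tau_k)$, whose type variables are its \emph{parameters}. Without a declaration, the $\tau_i$ are distinct variables. A typing of a clause gives a type to each variable and instantiates the scheme of each occurrence of a symbol, so that every argument has the expected type. The head, too, may use any instance of its declaration. We assume that each clause, and the query, is typable on its own. It then has a most general typing, computable by unification.

\begin{definition}[Type Clause]
Take the most general typing of a clause, and replace the arguments of each atom by the types that instantiate the parameters of its predicate. The result is the \emph{type clause}.
\end{definition}

\begin{example}\label{ex:types}
With the declaration $walk(tree,\alpha,\beta,\gamma,\delta)$, the recursive clause of Example~\ref{ex:walk} has the type clause
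\begin{align*}
walk(\alpha_0,\beta_0,\alpha_2,\beta_2)\leftarrow{}& walk(pair(\alpha_0,\alpha_0),\beta_0,\alpha_1,\beta_1),\\
& walk(\alpha_1,pair(\beta_1,\beta_1),\alpha_2,\beta_2).
\end{align*}
\end{example}

A \emph{skeleton} \cite{DS} is a finite tree of clauses, renamed apart. A node has at most one child for each body atom, and that child is a clause for the predicate of the atom. The skeleton is \emph{complete} if every body atom has a child. Its \emph{type equations} equate, in the type clauses, each body atom that has a child with the head of that child.

\section{Operational Semantics}

\subsection{Safety}

In TSLD, $false\wedge wrong=wrong$, so a derivation goes on with the remaining atoms after a failure. We apply the same principle to the body of the input clause.

\begin{definition}[Strict TSLD-derivation]
A step selects an atom and a renamed clause for its predicate, and replaces the atom by the body. It records the equation between the atom and the head, and the corresponding equation of the type clauses. The derivation ends in \emph{wrong} as soon as the recorded type equations have no solution. If it reaches the empty query otherwise, it succeeds or ends in \emph{false}, according to whether the recorded term equations have a solution.
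\end{definition}

\begin{definition}[Safety]
A program $P$ with query $Q$ is \emph{safe} if no strict TSLD-derivation of $Q$, under any selection rule, ends in \emph{wrong}. Equivalently, the type equations of every skeleton rooted at $go$ are solvable.
\end{definition}

If bodies were entered only after successful unification, a well-typed simulation of a Turing machine could guard an ill-typed call, and exact checking would contain the halting problem. Safety excludes the errors of the original semantics as well.

\begin{theorem}[Safe Programs Do Not Go Wrong]\label{thm:tsld}
In the free discipline without predicate declarations, if $(P,Q)$ is safe, then no TSLD-derivation of $Q$ in the sense of \cite{TSLD} is erroneous.
\end{theorem}

\subsection{Modes}

A \emph{mode} marks each parameter of each predicate as an input or an output. We write the inputs before a semicolon. The \emph{patterns} of a type clause
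\[p(\bar\pi_0;\bar\tau_{m+1})\leftarrow q_1(\bar\tau_1;\bar\pi_1),\dots,q_m(\bar\tau_m;\bar\pi_m)\]
are the types in $\bar\pi_0,\bar\pi_1,\dots,\bar\pi_m$, in this order.

\begin{definition}[Productive, Well-Moded, Projection-Free]\label{def:class}
A program with a query and a mode is
\begin{itemize}
\item \emph{productive} if every predicate occurring in it has a complete skeleton;
\item \emph{well-moded} if, in every type clause, each variable of $\bar\tau_i$ occurs in one of $\bar\pi_0,\dots,\bar\pi_{i-1}$;
\item \emph{projection-free} if every pattern either is a variable under zero or more unary constructors, or contains only variables of earlier patterns of its clause.
\end{itemize}
\end{definition}

A predicate without a complete skeleton can never succeed. The second condition is ordinary well-modedness \cite{AM}, applied to types instead of terms. The third allows $list(\alpha)$ with $\alpha$ new, and allows $pair(\alpha,\beta)$ as a test on known $\alpha$ and $\beta$. It forbids extracting new variables from a pair type.

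\begin{example}
Example~\ref{ex:walk} meets all three conditions with the modes $walk(\alpha,\beta;\gamma,\delta)$ and $eq(\alpha,\beta;)$. Taking \emph{terms} apart is not restricted as such. A predicate declared on $list(pair(\alpha,\beta))$ may split its lists and pairs freely, because its type clauses record only the instances of $\alpha$ and $\beta$.
\end{example}

\section{Algebraic Semantics}

\subsection{The Domain}

Let $R=\Q[z][t;\sigma]$ be the ring of polynomials in $z$ and $t$ with the commutation rule $tz=(z+1)t$. We use two standard facts \cite[Chapters 1 and 2]{MR}. A skew polynomial ring $B[t;\sigma]$, with $\sigma$ an automorphism, is left Noetherian if $B$ is. A left Noetherian domain has a division ring of fractions $a^{-1}b$, in which finitely many elements always have a common left denominator.

Let $D$ be the division ring of fractions of $R$. It is isomorphic to that of the Weyl algebra. Its operations are computable, since the common multiples they require exist and can be found by search. Equality is decidable, since $a^{-1}b=0$ exactly when $b=0$.

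\begin{lemma}[Free Subalgebra, after Makar-Limanov \cite{ML}]\label{lem:free}
For $i\ge1$ put $\lambda_i=1/(i+1)$ and $a_i=(z+\lambda_i)^{-1}\,t\,(1-t)^{-1}$. The products $a_{i_1}\cdots a_{i_n}$, $n\ge0$, are linearly independent over $\Q$.
\end{lemma}

A \emph{linear form} in $y_1,\dots,y_n$ is a finite sum of expressions $a\,y_j\,b$ with $a,b\in D$. Formally, it is an element of the $D$-bimodule $(D\otimes_\Q D)^n$. It defines a function from $D^n$ to $D$. A \emph{sub-bimodule} is an additive subgroup closed under multiplication by $D$ on both sides.

\begin{lemma}[Finite Generation]\label{lem:noeth}
Every sub-bimodule of $(D\otimes_\Q D)^n$ is finitely generated.
\end{lemma}

\subsection{Interpretation of Types}

For each constructor $f$ of arity $n$, choose elements $a_{f,0},\dots,a_{f,n}$ among the $a_i$, never using one twice. Interpret ground types by
\[\sem{f(\tau_1,\dots,\tau_n)}=a_{f,0}+a_{f,1}\sem{\tau_1}+\dots+a_{f,n}\sem{\tau_n}.\]
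By Lemma~\ref{lem:free}, this element is a polynomial in the $a_i$ in exactly one way. Its term of degree one determines $f$, and its terms that begin with $a_{f,i}$ determine $\sem{\tau_i}$. So the interpretation is injective.

\subsection{Certificates}

We consider grammars in which each nonterminal $X$ has a dimension $n_X$. Let $F_X$ be the bimodule of linear forms in $n_X$ unknowns. The elements of $F_{Y_1}\otimes_D\dots\otimes_D F_{Y_m}$ are sums of monomials
\[d_0\,y^{(1)}_{j_1}\,d_1\cdots y^{(m)}_{j_m}\,d_m\qquad(d_i\in D),\]
with one unknown from each factor, in order. For $m=0$ the product is $D$.

\begin{definition}[Multilinear Grammar]
A \emph{multilinear grammar} has finitely many nonterminals and rules, and a start symbol $S$ of dimension one. A rule $r:X\leftarrow Y_1,\dots,Y_m$ is a tuple of $n_X$ elements of $F_{Y_1}\otimes_D\dots\otimes_D F_{Y_m}$. The sets of \emph{values} $V_X\subseteq D^{n_X}$ are the least sets such that $r(v_1,\dots,v_m)\in V_X$ whenever $v_i\in V_{Y_i}$ for all $i$. The grammar is \emph{zero} if $V_S\subseteq\{0\}$.
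\end{definition}

For $g\in F_X$, write $r^*g$ for the result of substituting the components of $r$ for the unknowns of $g$.

\begin{definition}[Certificate]
A \emph{certificate} gives each nonterminal $X$ a finite set $G_X\subseteq F_X$, generating a sub-bimodule $I_X$, such that $y_1\in G_S$ and, for every rule $r:X\leftarrow Y_1,\dots,Y_m$ and every $g\in G_X$,
\begin{equation}\label{eq:cert}
r^*g\in\sum_{i=1}^m F_{Y_1}\otimes_D\dots\otimes_D I_{Y_i}\otimes_D\dots\otimes_D F_{Y_m}.
\end{equation}
For $m=0$ this means $r^*g=0$.
\end{definition}

\begin{example}
Let $K$ be the $2\times2$ matrix of the affine map $\sem{\tau}\mapsto\sem{pair(\tau,\tau)}$. A complete skeleton for \texttt{walk} acts on the two accumulators by matrices $M$ and $N$. Both are the identity for the fact. For the recursive clause, with calls numbered 1 and 2, we have $M=M_2M_1K$ and $N=N_2KN_1$. Take for $G_{walk}$ the entries of $M-N$ and $MK-KM$. Condition (\ref{eq:cert}) holds because
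\begin{align*}
M-N&=(M_2-N_2)M_1K+N_2(M_1K-KM_1)+N_2K(M_1-N_1),\\
MK-KM&=M_2(M_1K-KM_1)K+(M_2K-KM_2)M_1K.
\end{align*}
\end{example}

\begin{theorem}[Soundness and Completeness of Certificates]\label{thm:cert}
A multilinear grammar is zero if and only if it has a certificate. It is decidable whether a multilinear grammar is zero.
\end{theorem}

\section{Deciding Type Safety}

\subsection{Type Procedures}

A \emph{system of type procedures} has finitely many procedures, including a procedure $go$ without inputs. Each has fixed numbers of inputs and outputs, and finitely many alternative bodies. A body is a sequence of instructions, followed by the list of variables it returns. Variables hold ground types, and each is assigned once, before it is used. The instructions are:
\begin{itemize}
\item \emph{build}: $y:=f(x_1,\dots,x_n)$, for any constructor $f$;
\item \emph{unwrap}: $y:=f^{-1}(x)$, for unary $f$, which fails unless $x$ has the form $f(\tau)$, and then assigns $\tau$ to $y$;
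\item \emph{compare}: $x=y$, which fails if the two types differ;
\item \emph{call}: $\bar y:=q(\bar x)$.
\end{itemize}
A \emph{complete unfolding} of a procedure is a finite call-free program obtained from one of its bodies by repeatedly replacing calls with bodies. The system is \emph{correct} if no instruction fails in any complete unfolding of $go$.

\begin{lemma}[Translation]\label{lem:trans}
From a productive, well-moded, projection-free $(P,Q)$ one can construct a system of type procedures that is correct if and only if $(P,Q)$ is safe.
\end{lemma}

The two kinds of failure are treated separately. For unwrapping we use a theorem of L\"obel, Luttenberger and Seidl \cite{LLS}: it is decidable whether every word of a given context-free language is a prefix of a balanced word over several pairs of brackets.

\begin{lemma}[Unwrapping]\label{lem:unwrap}
It is decidable whether, with comparisons ignored, an unwrap instruction fails in some complete unfolding of $go$.
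\end{lemma}

\begin{lemma}[Comparisons]\label{lem:compare}
If no unwrap instruction fails in the sense of Lemma~\ref{lem:unwrap}, one can construct a multilinear grammar that is zero if and only if the system is correct.
\end{lemma}

\subsection{Exact Checking and Inference}

\begin{theorem}[Decidability of Safety]\label{thm:main}
Correctness of systems of type procedures is decidable. Hence safety is decidable for productive, well-moded, projection-free programs and queries, with constructors of any arity.
\end{theorem}

In a safe program of this class, each complete skeleton rooted at $go$ assigns a tuple of ground types to the type variables of the query. Call these the \emph{final types} of the query. They come from derivations that end in \emph{false} as well as from successful ones.

\begin{theorem}[Exact Type Inference]\label{thm:infer}
For a safe, productive, well-moded, projection-free $(P,Q)$, the least general generalisation of all final types of $Q$ is computable.
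\end{theorem}

Theorem~\ref{thm:main} also applies outside logic programming. Consider imperative programs with mutually recursive procedures, global and local variables, value parameters and results. Branching is nondeterministic and has no guards. Variables range over the ground terms of a finite signature, and start with arbitrary values. An assignment is either $x:=e$, for a term $e$, or $x:=\,?$, which chooses any value.

\begin{corollary}[Interprocedural Herbrand Equalities]\label{cor:herbrand}
For such a program, it is decidable whether a given equality $e_1=e_2$ holds every time control reaches a given point.
\end{corollary}

\subsection{Necessity of the Conditions}

\begin{theorem}[Undecidability]\label{thm:undec}
If any one of the three conditions of Definition~\ref{def:class} is dropped, safety is undecidable. This holds in the free discipline, with the constants \texttt{1} and \texttt{a} and one binary function symbol.
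\end{theorem}

\section{Conclusions and Future Work}

For productive programs with well-moded types, errors of strict TSLD-resolution can be predicted exactly as long as types are only built, compared, and unwrapped from unary constructors. Projections from pairs make this impossible. Two questions remain open.

{\bf Complexity:} the algorithm searches for a certificate whose existence follows from a chain condition. We have no bound on its size, and so none on the running time.

{\bf Wider classes:} our proof needs each chain of type dependencies to pass through a call at most once. Logical variables also permit acyclic flows in which an output of a call feeds an input of the same call. These give equations that are not linear. We also do not know whether patterns such as $pair(\alpha,\tau)$, with $\alpha$ new and $\tau$ known, can be admitted.

\newpage
\appendix
\section{Proofs for Theorems}

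\subsection*{Theorem~\ref{thm:tsld} (Safe Programs Do Not Go Wrong)}

\begin{proof}
Suppose that a derivation in the sense of \cite{TSLD} ends in \emph{wrong}. A step that returns \emph{false} adds neither bindings nor atoms. So the steps whose unification succeeded, together with the last step, form a skeleton. By safety its type equations have a solution, which we may take to be ground on all its type variables. In the free discipline this gives a type to every term over the variables of the skeleton.

Call an equation \emph{even} if its two sides have the same type. Each rewriting rule of typed unification turns even equations into even equations, and no rule that returns \emph{wrong} applies to an even equation. The equations between the arguments of an uninstantiated atom and those of the head of its child are even. By induction on the steps, every computed unifier consists of even bindings, and so preserves the types of terms. The last step therefore starts from even equations and cannot return \emph{wrong}. \qed
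\end{proof}

\subsection*{Lemma~\ref{lem:free} (Free Subalgebra)}

\begin{proof}
We use the standard independence argument for iterated sums. The ring $D$ embeds in the division ring of skew Laurent series $\Q(z)((t;\sigma))$. For a word $w=i_1\dots i_n$, expand
\[(1-t)^{-1}a_{i_1}\cdots a_{i_n}=\sum_{N\ge0}H_w(N)\,t^N.\]
Since $t^kg(z)=g(z+k)t^k$, we have
\[H_\varepsilon(N)=1,\qquad H_{wi}(N)=\sum_{0\le k<N}\frac{H_w(k)}{z+k+\lambda_i}.\]
These coefficients have no pole at $z=0$. Set $z=0$, so that each $H_w$ becomes a sequence of rationals. It suffices to show that there is no nontrivial finite relation $\sum_w\rho_w(N)H_w(N)=0$, valid for all large $N$, with rational functions $\rho_w\in\Q(N)$.

Suppose there is one. Restrict the alphabet to its letters, and order words by length and then lexicographically. Choose a relation whose greatest word $u$ is as small as possible, and normalise it so that $\rho_u=1$. Then $u\ne\varepsilon$. Subtracting the relation at $N$ from the relation at $N+1$ gives a relation in which $H_w(N)$ has the coefficient
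\[\rho_w(N+1)-\rho_w(N)+\sum_i\frac{\rho_{wi}(N+1)}{N+\lambda_i}.\]
This is zero for $w\ge u$, so by minimality it is zero for all $w$. For $|w|=|u|$ it follows that $\rho_w$ is constant. Write $u=vj$. The coefficient of $H_v$ gives
\[\rho_v(N+1)-\rho_v(N)=-\sum_i\frac{\rho_{vi}}{N+\lambda_i},\]
with constants $\rho_{vi}$ and $\rho_{vj}=1$. Add the residues of each side at the points of $-\lambda_j+\Z$. On the left the sum telescopes to $0$. On the right it is $-1$, because the $\lambda_i$ are distinct modulo $\Z$. This is a contradiction. \qed
\end{proof}

\subsection*{Lemma~\ref{lem:noeth} (Finite Generation)}

\begin{proof}
A sub-bimodule $I$ is a left submodule of $E^n$, where $E=D\otimes_\Q D^{op}$. The subring $B=R\otimes_\Q D^{op}$ equals $D^{op}[z][t;\sigma]$, where $\sigma$ fixes $D^{op}$ and sends $z$ to $z+1$. As $D^{op}$ is a division ring, $B$ is left Noetherian. Hence $I\cap B^n$ has a finite generating set $G$ over $B$.

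Let $g\in I$. Take a common left denominator $a\in R\setminus\{0\}$ of the first tensor factors occurring in $g$. Then $(a\otimes1)g\in I\cap B^n$. Since $a\otimes1$ is invertible in $E$, the element $g$ lies in the $E$-module generated by $G$. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:cert} (Soundness and Completeness of Certificates)}

\begin{proof}
\emph{Soundness.} Given a certificate, we show by induction on the generation of $v\in V_X$ that every form in $I_X$ vanishes at $v$. The forms vanishing at $v$ are a sub-bimodule, so it is enough to treat $g\in G_X$. If $v=r(v_1,\dots,v_m)$, then $g(v)=(r^*g)(v_1,\dots,v_m)$. By (\ref{eq:cert}) this is a sum of products, each with a factor $g'(v_i)$ where $g'\in I_{Y_i}$. That factor is zero by induction. Since $y_1\in G_S$, the grammar is zero.

\emph{Completeness.} Suppose the grammar is zero. Let $I_X$ consist of all forms that vanish on $V_X$. By Lemma~\ref{lem:noeth} it has a finite generating set $G_X$, and we may put $y_1$ in $G_S$. Evaluation identifies $U_X=F_X/I_X$ with a bimodule of functions from $V_X$ to $D$.

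Let $U$ and $U'$ be bimodules of $D$-valued functions on sets $V$ and $V'$. We claim that the map sending $\varphi\otimes\psi\in U\otimes_DU'$ to the function $(v,v')\mapsto\varphi(v)\psi(v')$ is injective. Because $D$ is a division ring, any element can be written as $\sum_k\varphi_k\otimes\psi_k$ with the $\varphi_k$ right linearly independent over $D$. Suppose its image is zero. For each $v'$, the function $\sum_k\varphi_k\cdot\psi_k(v')$ is zero, so every $\psi_k(v')$ is zero. Hence every $\psi_k$ is zero, which proves the claim.

By induction on $m$, the bimodule $U_{Y_1}\otimes_D\dots\otimes_DU_{Y_m}$ embeds in the functions on $V_{Y_1}\times\dots\times V_{Y_m}$. By right exactness of the tensor product, this bimodule is the quotient of $F_{Y_1}\otimes_D\dots\otimes_DF_{Y_m}$ by the sum in (\ref{eq:cert}). So that sum contains every element vanishing on $V_{Y_1}\times\dots\times V_{Y_m}$. For $g\in G_X$, the element $r^*g$ vanishes there, because $r$ maps this product into $V_X$. Thus (\ref{eq:cert}) holds.

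\emph{Decidability.} Non-zeroness is semi-decidable, by enumerating $V_S$. An instance of (\ref{eq:cert}) is witnessed by a finite sum of products of forms, each with a factor from some $G_{Y_i}$ in position $i$, that equals $r^*g$. This is an equality in a finite direct sum of copies of $D\otimes_\Q\dots\otimes_\Q D$. If it holds, it follows from finitely many of the defining relations of the tensor product. These can be enumerated, since $D$ is computable. So the existence of a certificate is also semi-decidable. Run both searches in parallel. Exactly one of them succeeds. \qed
\end{proof}

\subsection*{Lemma~\ref{lem:trans} (Translation)}

\begin{proof}
By productivity, every skeleton extends to a complete one, and extending it only adds equations. So $(P,Q)$ is safe exactly when the type equations of every complete skeleton rooted at $go$ are solvable.

Traverse such a skeleton depth-first, from left to right. Take the equations for the inputs of a node on entering it, and those for its outputs on leaving it. Each equation has a pattern on one side. By well-modedness and induction, the earlier equations, if solvable, force ground values for all variables on the other side. The equation therefore matches a pattern against a ground type, and it has at most one solution for the new variables. The equations are solvable exactly when all these matchings succeed. So far we have not used projection-freeness.

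Turn each type clause into a body. Inputs of calls and returned types are computed by build instructions. A pattern $f_1(\dots f_k(\alpha)\dots)$ with $\alpha$ new becomes $k$ unwrap instructions. A pattern with no new variables is built and then compared. By projection-freeness there are no other patterns. Complete unfoldings correspond to complete skeletons and perform the matchings above. \qed
\end{proof}

\subsection*{A Normal Form for Lemmas~\ref{lem:unwrap} and~\ref{lem:compare}}

Delete the procedures that have no complete unfolding, and the bodies that call them. Add an instruction $o:=int$ to each body, so that it has a variable. Delete all comparisons, and give each procedure two further outputs, its \emph{probes}. Replace each body by copies that return as probes, in every possible way, one of the following:
\begin{itemize}
\item the two operands of one of its deleted comparisons;
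\item one of its variables, twice;
\item the probes of one of its calls.
\end{itemize}
In a complete unfolding, the probes of $go$ are now the operands of a deleted comparison, or one variable twice. Every comparison and every variable of every original complete unfolding of $go$ can be selected in this way.

\subsection*{Lemma~\ref{lem:unwrap} (Unwrapping)}

\begin{proof}
Regard the unary constructors and a new symbol $\$$ as opening brackets, and let $\bar f$ close $f$. Give each variable $y$ of a complete unfolding of $go$ a word $s(y)$. If $y$ is built with a constructor that is not unary, let $s(y)=\$$. For unary $f$, let $s(y)=s(x)f$ if $y:=f(x)$, and $s(y)=s(x)\bar f$ if $y:=f^{-1}(x)$.

Until an unwrap fails, the following holds by induction. If $y$ has the value $f_k(\dots f_1(\tau)\dots)$, where the $f_i$ are unary and the root of $\tau$ is not, then cancelling factors $f\bar f$ reduces $s(y)$ to $\$f_1\dots f_k$. The first failing unwrap appends a closing bracket that does not match. So no unwrap fails exactly when every $s(y)$ is a prefix of a balanced word.

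We show that the set of all words $s(y)$ is context-free. Use the normal form. For a body $b$ and a variable $y$ of it, a nonterminal $[b,i,y]$ generates the words appended to that of input $i$ to obtain that of $y$. For $i=0$ it generates the words of $y$ that start inside the unfolding of $b$. A nonterminal $[p,i,j]$ does the same for output $j$ of procedure $p$. The productions are:
\begin{itemize}
\item $[b,i,y]\to\varepsilon$ if $y$ is input $i$;
\item $[b,0,y]\to\$$ if $y$ is built with a constructor that is not unary;
\item $[b,i,y]\to[b,i,x]\,f$ if $y:=f(x)$, and $[b,i,y]\to[b,i,x]\,\bar f$ if $y:=f^{-1}(x)$;
\item $[b,i,y_j]\to[b,i,x_l]\,[q,l,j]$ for $l\ge1$, and $[b,0,y_j]\to[q,0,j]$, if $\bar y:=q(\bar x)$;
\item $[p,i,j]\to[b,i,y]$ if $b$ is a body of $p$ that returns $y$ as output $j$.
\end{itemize}
The chain of assignments defining a word passes through each call at most once, and the other calls can be completed arbitrarily. So the grammar generates exactly the intended words. Take $[go,0,j]$ as start symbol, where $j$ is the first probe, and apply the theorem of \cite{LLS}. \qed
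\end{proof}

\subsection*{Lemma~\ref{lem:compare} (Comparisons)}

\begin{proof}
Use the normal form and execute it over $D$. Read build and unwrap instructions as
\[y=a_{f,0}+\sum_{i\ge1}a_{f,i}x_i\qquad\text{and}\qquad y=a_{f,1}^{-1}(x-a_{f,0}).\]
No unwrap fails, so in a complete unfolding of $go$ a variable holding $\tau$ receives $\sem{\tau}$. The interpretation is injective. Hence the original system is correct exactly when the two probes of $go$ always receive the same element of $D$.

A complete unfolding of a procedure $p$ computes an affine map $y_j=\sum_{i\ge0}M_{ji}x_i$, where $x_0=1$ and $x_1,x_2,\dots$ are the inputs. Its \emph{summary} is the vector of the entries $M_{ji}$, with one further entry equal to $1$.

Fix a body of $p$ whose calls are $q_1,\dots,q_m$, in order of execution, and treat the entries of their summaries as unknowns. Each instruction multiplies earlier variables, or $x_0$, on the left and adds the results. The multipliers are constants or, in a call, entries of the summary of that call. By induction along the body, each variable equals $\sum_i c_ix_i$, where each $c_i$ is a sum of monomials. Every monomial has at most one unknown from each call, with later calls to the left. Where a call is missing from a monomial, insert at its place the unknown for its entry $1$. Let the entry $1$ of $p$ be the product of those unknowns.

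The body has now become a multilinear rule $p\leftarrow q_m,\dots,q_1$. Calls are unfolded independently, so $V_p$ is the set of summaries of $p$. Finally add a rule $S\leftarrow go$ with value $M_{j0}-M_{j'0}$, where $j$ and $j'$ are the probes. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:main} (Decidability of Safety)}

\begin{proof}
Apply Lemma~\ref{lem:unwrap}. If an unwrap fails with comparisons ignored, then it or an earlier comparison fails in the system, which is therefore not correct. Otherwise apply Lemma~\ref{lem:compare} and Theorem~\ref{thm:cert}. The statement on safety follows from Lemma~\ref{lem:trans}. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:infer} (Exact Type Inference)}

\begin{proof}
Compute one tuple of final types. Up to renaming, it has finitely many generalisations. The least general generalisation of all the tuples is among them \cite{Plotkin}. So it suffices to decide, for a candidate $\bar\rho$, whether every tuple matches $\bar\rho$. We extend the system of Lemma~\ref{lem:trans} so that $go$ performs this matching at its end.

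For a ground type $\tau$, descend through unary constructors to the first constructor that is not unary. Let $\tau{\downarrow}i$ be its $i$-th argument, or $int$ if there is none. Extend this notation to words $w$ by iteration. Let $d$ be the depth of $\bar\rho$, and $k$ the largest arity in the system. For each variable $x$, keep variables $x^w$ holding $x{\downarrow}w$, for all words $w$ over $\{1,\dots,k\}$ of length at most $d$, with $x^\varepsilon=x$.

No projections are needed to maintain them. A unary build or unwrap from $x$ to $y$ has $y^w=x^w$ for $w\ne\varepsilon$. A build $y:=g(x_1,\dots,x_n)$ with $n\neq1$ has $y^{iw}=x_i^w$ for $i\le n$, and $y^{iw}=int$ otherwise. Calls pass the new variables as further inputs and outputs.

To match $x$ against $g(\rho_1,\dots,\rho_n)$ with $n\ne1$, compare $x$ with $g(x^1,\dots,x^n)$, and then match each $x^i$ against $\rho_i$, using $x^{iw}$ as $(x^i)^w$. Match a unary constructor by unwrapping. Bind a type variable at its first occurrence, and compare at later ones. The resulting system is correct exactly when all tuples match $\bar\rho$, and Theorem~\ref{thm:main} decides this. \qed
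\end{proof}

\subsection*{Corollary~\ref{cor:herbrand} (Interprocedural Herbrand Equalities)}

\begin{proof}
Regard the function symbols as constructors. Define a procedure $any$ with one body for each symbol, which obtains the arguments by recursive calls and applies the symbol. Its complete unfoldings return exactly the ground terms. Use it for $x:=\,?$ and for initial values.

For each control point $u$, introduce procedures $run_u$ and $reach_u$, whose inputs are the global variables and the local variables at $u$. The first returns the globals and results at the exit of the current activation. The second returns the values of $e_1$ and $e_2$ at a visit to the given point, in the current activation or a deeper one.

An edge from $u$ to $u'$ gives $run_u$ a body that executes the edge and calls $run_{u'}$, and gives $reach_u$ a body that executes the edge and calls $reach_{u'}$. A call edge is executed by calling $run$ at the entry of the callee. It also gives $reach_u$ a body that calls $reach$ at that entry. At an exit point, $run_u$ has a body that returns at once. At the given point, $reach_u$ has a body that builds and returns $e_1$ and $e_2$.

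Let $go$ choose initial values, call $reach$ at the start of the program, and compare the two results. Its complete unfoldings represent exactly the finite executions that end at the given point. Apply Theorem~\ref{thm:main}. \qed
\end{proof}

\subsection*{Theorem~\ref{thm:undec} (Undecidability)}

\begin{proof}
We first describe a Turing machine by rules acting on a queue. Take a machine that starts in state $q_0$ on a blank one-way tape and never moves off the left end. Let $\Box$ be the blank, and put $w_0=q_0\Box\#$. A rule $v\to u$ changes a word $vw$ into $wu$. Use the rules $s\to s$ for every symbol $s$, and $\#\to\Box\#$. Add $qa\to bq'$ for each right move, and $cqa\to q'cb$ for each left move and each tape symbol $c$.

The rules $s\to s$ rotate the word. So the reachable words are rotations of reachable configurations, and every reachable configuration has a representation all of whose rotations are reachable. The machine halts exactly when some reachable word begins with the halting state. Encode the symbols by words of equal length over $\{1,2\}$, and let $h$ encode the halting state. Then $|h|\le|w_0|$, and every rule has $|v|\le|u|$ and $|v|\le|w_0|$.

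\emph{Dropping projection-freeness.} Let $\Full_n(\beta)$ be the complete tree of pairs of depth $n$ with all leaves $\beta$. Let $\Mark_w(\alpha,\beta)$ be $\Full_{|w|}(\beta)$ with the leaf at position $w$ replaced by $\alpha$. Let $\At_v(\gamma)$ be the pattern with pairs along the path $v$, with $\gamma$ at its end, and with new variables beside the path, distinct at each use. Take the following type clauses, with one recursive clause for each rule $v\to u$:
\begin{align*}
&p(\alpha,\beta;\ \Mark_{w_0}(\alpha,\beta),\Full_{|w_0|}(\beta))\leftarrow\\
&p(\alpha,\beta;\ \gamma,\delta)\leftarrow p(\Mark_u(\alpha,\beta),\Full_{|u|}(\beta);\ \At_v(\gamma),\At_v(\delta))\\
&go\leftarrow p(int,atom;\ \At_h(\gamma),\At_h(\gamma)).
\end{align*}
Writing \texttt{1} for $int$ and \texttt{a} for $atom$ gives a program of the free discipline with these type clauses. It is productive and well-moded, so the first two paragraphs of the proof of Lemma~\ref{lem:trans} apply.

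Read the rules of a complete skeleton for $p$ from the leaf upwards. We claim that, if they can be applied in this order to $w_0$ and give $w$, the skeleton maps $(\alpha,\beta)$ to $(\Mark_w(\alpha,\beta),\Full_{|w|}(\beta))$. Otherwise it maps $(\alpha,\beta)$ to $(\Full_n(\beta),\Full_n(\beta))$ for some $n\ge|w_0|$.

The claim holds for the fact. For the inductive step, suppose the inner skeleton yields $w$. The call then returns $\Mark_{wu}(\alpha,\beta)$ and $\Full_{|wu|}(\beta)$, and the clause takes their subterms at $v$. These exist, since $|v|\le|w|$. If $w=vw'$, the first is $\Mark_{w'u}(\alpha,\beta)$. If not, the marked leaf is discarded and both are the same full tree. Two equal full trees again give two equal full trees. The depth never decreases, since $|v|\le|u|$. This proves the claim.

So the only matching that can fail is the one in the query, which requires the two subterms at $h$ to agree. They differ exactly when the skeleton yields a word beginning with $h$. The program is therefore safe if and only if the machine does not halt.

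\emph{Dropping well-modedness.} Add the fact $eq(\alpha,\alpha;)$. Replace each pattern $\At_v(\gamma)$ above, including those for $\delta$ and $h$, by a new variable $\xi$, and append the atom $eq(\xi,\At_v(\gamma);)$ to the body. The program is now productive and projection-free, and its complete skeletons have equivalent equations.

\emph{Dropping productivity.} To the last program add the clause $new(;\alpha)\leftarrow new(;\alpha)$. Before the $eq$ atoms of each body, insert $new(;\zeta)$ for every variable $\zeta$ of the former patterns. These atoms impose no constraints, so safety is unchanged. The program is well-moded and projection-free. \qed
\end{proof}

\end{document}
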